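# The Exact Worst-Case Gap Between Sampled Federated Learning and Centralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FedL) with device sampling, the aggregated model drifts away from the model that centralized training would produce. For smooth convex losses, Wang, Morabito, Hosseinalipour, Chiang, and Brinton bound this gap by a quantity exponential in the number $n$ of local steps. We determine its exact worst case as a function of the sampling errors and gradient dissimilarities along the trajectory, for every $n$ and every step size $\eta\le2/\beta$. The heterogeneity term grows as $n^2$ when the mean dissimilarity is bounded. It grows as $n^{3/2}$ when the root-mean-square dissimilarity is bounded, where consensus estimates give $n^2$. It grows as $n$ when the errors are measured at the centralized model. Each bound is matched, including its constants, by time-independent losses in three dimensions. We also find the worst-case order for every fixed choice of aggregation weights when at most half of the data is sampled.

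## I. Introduction

FedL trains a model on edge devices by alternating local gradient steps with averaging at a server [1]. In a large network, only a few devices can take part. Two errors then separate FedL from centralized gradient descent: (i) the sampled data may not represent the network, and (ii) the sampled devices move apart between aggregations.

Wang et al. [2], [3] base their sampling and offloading method on a bound for the combined effect. Let $\mathbf w_{\mathcal S}$ be the average of the sampled models, $\mathbf v$ the centralized model, and $\zeta(t)$ the gradient error due to sampling. Let $\delta$ bound the mean gradient dissimilarity throughout an aggregation period. For convex $\beta$-smooth losses and $\eta\le1/\beta$, Theorem 1 of [3] gives, after $n$ local steps,

$$
\|\mathbf w_{\mathcal S}(n)-\mathbf v(n)\|\le\frac1\beta\sum_{t=0}^{n-1}\|\zeta(t)\|+\frac\delta\beta\,(2^n-n-1).\tag{1}
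$$

We replace (1) by the smallest valid bound in terms of the per-step sampling errors and dissimilarities.

### A. Related Work

**Distance to centralized learning.** The proof of (1) builds on Shiqiang Wang et al. [4]. Under full participation and a dissimilarity bound valid at every point, they obtain $\frac\delta\beta((1+\eta\beta)^n-1)-\eta\delta n$.

Removing the exponential is not difficult, and we do not claim it as new. With uniform dissimilarity bounds, nonexpansiveness of gradient steps gives a heterogeneity term $\eta\delta\min\{n,\eta\beta n^2/2\}$, which we regard as folklore. Woodworth et al. [5] bound the consensus error among devices, and Patel et al. [6] do so using only the dissimilarity along the averaged trajectory. For root-mean-square dissimilarity $\sigma$, summing estimates of this type gives $O(\eta^2\beta\sigma n^2)$. We improve this to $O(\eta^{3/2}\beta^{1/2}\sigma n^{3/2})$ when $\eta\beta n\ge1$. To our knowledge, neither this rate nor the exact worst cases below were known.

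**Other sharp results for local updates.** Glasgow et al. [7] determine the order of the bias of SGD iterates relative to gradient descent. Their bound also has the exponent $3/2$, but it comes from stochastic noise, which is absent here. Patel et al. [6], [8] study the optimization error over many rounds. M. Wang [9] finds an exact trade-off between fixed-point bias and conditioning for strongly convex quadratics.

**Techniques.** We represent a gradient step by a disk in the complex plane, as in the theory of scaled relative graphs [10], [11]. We also use the product-space view of averaging due to Pierra [12]. Our examples rely on the interpolation theorem of Taylor, Hendrickx, and Glineur [13].

### B. Motivating Toy Example

Take $\eta\beta=1$ and two equally weighted devices at $(\pm x,0)$. A gradient step on a convex loss can project a device onto any line through their average. Suppose both lines are tilted upward by an angle $\psi$. The average then rises by $x\sin\psi\cos\psi$, while the separation shrinks only by the factor $\cos^2\psi$.

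The gain is of first order in $\psi$ and the cost is of second order. Hence $m$ steps with $\psi=m^{-1/2}$ move the average by order $x\sqrt m$. Heterogeneity creates new separation at every step, so these displacements add up to order $n^{3/2}$. The centralized model is driven mostly by unsampled data and need not follow.

### C. Outline and Summary of Contributions

- For the model of Sec. II, we prove three upper bounds on the gap, over twice the step-size range of (1) (Sec. III-B).
- We show that each bound is the exact worst case for every prescribed sequence of errors (Sec. III-C).
- We quantify the roles of the aggregation weights and of the sampled share of the data (Sec. III-D).

## II. System Model

We consider one aggregation period and count time from its start. The sampled devices $i\in\mathcal S$ have aggregation weights $p_i>0$ summing to one. We write $\mathsf E[x]=\sum_{i\in\mathcal S}p_ix_i$.

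Device $i$ uses the loss $F_{i,t}$ at step $t$. The dependence on $t$ allows for data offloading. The sampled and global losses are

$$
F_{\mathcal S,t}=\sum_{i\in\mathcal S}p_iF_{i,t},\qquad F_{\mathcal N,t}=qF_{\mathcal S,t}+(1-q)F_{\mathcal U,t},
$$

where $F_{\mathcal U,t}$ is the loss on the unsampled data and $q\in(0,1]$ is the sampled share of the data. From a common initial point,

$$
\mathbf w_i(t+1)=\mathbf w_i(t)-\eta\nabla F_{i,t}(\mathbf w_i(t)),\qquad
\mathbf v(t+1)=\mathbf v(t)-\eta\nabla F_{\mathcal N,t}(\mathbf v(t)).
$$

We put $\mathbf w_{\mathcal S}(t)=\mathsf E[\mathbf w(t)]$ and study the gap $\Delta(n)=\mathbf w_{\mathcal S}(n)-\mathbf v(n)$. Sums over $t$ run from $0$ to $n-1$.

## III. Characterizing the Gap

### A. Definitions and Assumptions

**Definition 1** (Sampling error and dissimilarity). Let

$$
\zeta(t)=(\nabla F_{\mathcal S,t}-\nabla F_{\mathcal N,t})(\mathbf w_{\mathcal S}(t)),\qquad
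e_i(t)=(\nabla F_{i,t}-\nabla F_{\mathcal S,t})(\mathbf w_{\mathcal S}(t)).
$$

The mean and root-mean-square dissimilarities are $\delta_{\mathcal S}(t)=\mathsf E\|e(t)\|$ and $\sigma_{\mathcal S}(t)=(\mathsf E\|e(t)\|^2)^{1/2}$. A hat, as in $\hat\zeta$, $\hat e_i$, and $\hat\delta_{\mathcal S}$, means that the gradients are evaluated at $\mathbf v(t)$ instead.

The quantities $\zeta$ and $\delta_{\mathcal S}$ are those of [3] when the relative data sizes of the sampled devices stay constant during the period. Otherwise, [3] forms them with instantaneous shares $p_i'(t)$, giving vectors $\zeta'$ and $e_i'$. These convert to ours through $\zeta=\zeta'+\mathsf E[e']$ and $e_i=e_i'-\mathsf E[e']$.

**Assumption 1.** All $F_{i,t}$ and $F_{\mathcal U,t}$ are convex and $\beta$-smooth, and $0<\eta\le2/\beta$.

Throughout, $a=\eta\beta$, $h=a/2\in(0,1]$, and $\iota$ is the imaginary unit.

**Definition 2** (Propagation coefficients). Let $\mathbb D=\{z\in\mathbb C:|z-(1-h)|\le h\}$. For $z_1,\dots,z_m\in\mathbb D$, put $b_0=0$ and $b_j=\operatorname{Im}(z_1\cdots z_j)$. Define $K_0=r_0=\kappa_0=0$ and

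$$
K_m=\max_{z_1,\dots,z_m\in\mathbb D}\Big(b_m+a\sum_{j=0}^{m-1}b_j\Big),\qquad
r_m=\max_{z_1,\dots,z_m\in\mathbb D}b_m,
$$

$$
\kappa_{m+1}=(1-h)\kappa_m+h\sqrt{1+\kappa_m^2}.
$$

These numbers depend only on $m$ and $\eta\beta$.

### B. Upper Bound on the Gap

**Theorem 1** (Upper bounds on the gap). *Under Assumption 1, for every $n\ge1$,*

$$
\|\Delta(n)\|\le\eta\sum_t\Big(\|\zeta(t)\|+K_{n-1-t}\,\delta_{\mathcal S}(t)\Big),\tag{2}
$$

$$
\|\Delta(n)\|\le\eta\sum_t\Big(\|\zeta(t)\|+\kappa_{n-1-t}\,\sigma_{\mathcal S}(t)\Big),\tag{3}
$$

$$
\|\Delta(n)\|\le\eta\sum_t\Big(\|\hat\zeta(t)\|+r_{n-1-t}\,\hat\delta_{\mathcal S}(t)\Big).\tag{4}
$$

*Proof.* The proof is in Appendix A. ∎

**Proposition 1** (Size of the coefficients). *For all $m\ge0$,*

$$
\frac{am}2\le K_m\le am-1+(1-h)^m,\qquad
\kappa_m\le\min\{hm,\sqrt{hm}\},\qquad
r_m\le1-(1-h)^m.
$$

*For fixed $a$ and $m\to\infty$, we have $K_m\sim am$, $\kappa_m\sim\sqrt{hm}$, and $r_m\to1$.*

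*Proof.* The proof is in Appendix B. ∎

For constant dissimilarity, the heterogeneity terms behave as follows.

| Bound | Dissimilarity | Errors evaluated at | Term as $n\to\infty$ |
|---|---|---|---|
| (1), from [3] | mean $\delta$ | $\mathbf w_{\mathcal S}$ | $\delta\,2^n/\beta$ |
| (2) | mean $\delta$ | $\mathbf w_{\mathcal S}$ | $\frac12\eta^2\beta\,\delta\,n^2$ |
| (3) | root mean square $\sigma$ | $\mathbf w_{\mathcal S}$ | $\frac{\sqrt2}3\eta^{3/2}\beta^{1/2}\sigma\,n^{3/2}$ |
| (4) | mean $\delta$ | $\mathbf v$ | $\eta\,\delta\,n$ |

Since $K_m\le am$ and $\binom n2\le2^n-n-1$, (2) implies (1) for every $n$. The experiments in [3] use five local steps, for which the heterogeneity term in (1) is $26\,\delta/\beta$. In (2) it is below $7\,\delta/\beta$ when $\eta\beta=1$, and below $0.053\,\delta/\beta$ when $\eta\beta=0.1$.

### C. Matching Lower Bound

We call an instance *static* if its losses are defined on $\mathbb R^3$, do not depend on $t$, and are convex, $\beta$-smooth, and Lipschitz.

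**Theorem 2** (Exactness of the upper bounds). *Fix $0<\eta\le2/\beta$, $n\ge1$, $q\in(0,1)$, $\varepsilon>0$, and numbers $\delta_t,\zeta_t\ge0$. Each of the following holds for some static instance with sampled share $q$.*

*(a) For all $t$, $\delta_{\mathcal S}(t)=\delta_t$ and $\|\zeta(t)\|=\zeta_t$, and*
$$\|\Delta(n)\|\ge\eta\sum_t\big(\zeta_t+(1-q)K_{n-1-t}\delta_t\big)-\varepsilon.$$

*(b) For all $t$, $\sigma_{\mathcal S}(t)=\delta_t$ and $\|\zeta(t)\|=\zeta_t$, and*
$$\|\Delta(n)\|\ge\eta\sum_t\big(\zeta_t+(1-q)\kappa_{n-1-t}\delta_t\big).$$

*(c) For all $t$, $\hat\delta_{\mathcal S}(t)=\delta_t$ and $\|\hat\zeta(t)\|=\zeta_t$, and*
$$\|\Delta(n)\|\ge\eta\sum_t\big(\zeta_t+r_{n-1-t}\delta_t\big)-\varepsilon.$$

*Letting $q,\varepsilon\to0$, each right-hand side in Theorem 1 equals the supremum of $\|\Delta(n)\|$ over all instances with the given error sequences.*

*Proof.* The proof is in Appendix C. ∎

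The coefficient of a dissimilarity therefore grows with the number of steps that *remain*. In the time-dependent statement of [3, Thm. 1], it grows with the number of steps already taken. The proof there uses a lemma of [4] that needs one bound for the whole period, which is how we read it in (1). For the worst-case gap, reducing dissimilarity is most valuable just after an aggregation.

### D. Dependence on the Sampled Set

Parts (a) and (c) of Theorem 2 use devices of small weight. For a fixed sampled set, the growth changes from $n^2$ to $n^{3/2}$.

**Corollary 1** (Worst case for fixed weights). *Fix $q\in(0,1)$ and the weights of at least two sampled devices, and let $p=\min_ip_i$. Let $\mathcal G_n$ be the supremum of $\|\Delta(n)\|$ under Assumption 1, subject to $\delta_{\mathcal S}(t)\le\delta$ and $\|\zeta(t)\|\le\bar\zeta$ for all $t$. Then*

$$
\frac{1-q}{23}M_n\le\mathcal G_n-\eta n\bar\zeta\le\frac12M_n,\qquad
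M_n=\eta\delta(n-1)\min\Big\{an,\sqrt{an/p}\Big\}.
$$

*Proof.* The proof is in Appendix D. ∎

With $S$ equally weighted devices, the change occurs at $\eta\beta n=S$. The next result shows that the factor $1-q$ in the lower bounds reflects a real effect.

**Proposition 2** (Role of the unsampled data). *Under Assumption 1 with $\eta\le1/\beta$,*

$$
\|\Delta(n)\|\le\eta\sum_t\|\zeta(t)\|+\big(1+(1-q)\sqrt{an}\big)\,\eta\sum_t\sigma_{\mathcal S}(t).
$$

*Proof.* The proof is in Appendix E. ∎

Thus, for $\sigma_{\mathcal S}(t)\le\sigma$, the gap grows at most linearly under full participation. When $n\ge2$ and $(1-q)\sqrt{an}\ge1$, the worst-case heterogeneity term has order $(1-q)\eta\sigma\sqrt a\,n^{3/2}$. The lower bound is Corollary 1 for two equal devices, where $\sigma_{\mathcal S}=\delta_{\mathcal S}$.

## IV. Conclusion and Future Work

We determined the worst-case gap between sampled FedL and centralized learning for three ways of measuring the errors. Several finer questions remain. For a prescribed share $q$, we have shown the heterogeneity terms of (2) and (3) to be sharp only up to the factor $1-q$. Our examples control the dissimilarity along the trajectory only, and their Lipschitz constant is not prescribed. Restricting either could lower the worst case.

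## Appendix A: Proof of Theorem 1

For a convex $\beta$-smooth $F$, we use the standard inequality [14, Thm. 2.1.5]

$$
V_F(y,x):=F(y)-F(x)-\langle\nabla F(x),y-x\rangle\ge\frac{\|\nabla F(y)-\nabla F(x)\|^2}{2\beta}.\tag{5}
$$

Call a matrix *admissible* if it equals $(1-h)I+hQ$ with operator norm $\|Q\|\le1$. Admissible matrices have norm at most one, and their transposes are admissible. Multiplication by $z\in\mathbb D$ is admissible on $\mathbb C=\mathbb R^2$.

**Lemma 1.** *If $F$ is convex and $\beta$-smooth, then for all $x,y$ there is an admissible $A$ with $x-y-\eta(\nabla F(x)-\nabla F(y))=A(x-y)$.*

*Proof.* Assume $d=x-y\ne0$, and let $g=\eta(\nabla F(x)-\nabla F(y))$. Adding (5) in both orders gives $\|g\|^2\le a\langle g,d\rangle$, that is, $\|hd-g\|\le h\|d\|$. Take $Q=(hd-g)d^\top/(h\|d\|^2)$. ∎

The next lemma reduces any number of devices, in any dimension, to one path in the plane.

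**Lemma 2.** *Let $\mathsf E[\xi_0]=0$ and $\mathsf E\|\xi_0\|=\delta$. Let $\xi_{i,j}=A_{i,j}\xi_{i,j-1}$ for $1\le j\le m$, with every $A_{i,j}$ admissible. Then there are $z_1,\dots,z_m\in\mathbb D$ such that*

$$
0=b_0\le b_1\le\dots\le b_m\qquad\text{and}\qquad\|\mathsf E[\xi_j]\|\le\delta b_j\quad\text{for all }j.
$$

*Proof.* Assume $\delta>0$, and discard the devices with $\xi_{i,0}=0$. Give families of vectors the inner product

$$
\langle X,Y\rangle=\sum_i\frac{p_i\|\xi_{i,0}\|}{\delta}\langle X_i,Y_i\rangle,
$$

and set $Z_j=(\xi_{i,j}/\|\xi_{i,0}\|)_i$. Then $\|Z_0\|=1$ and

$$
\|Z_j-(1-h)Z_{j-1}\|\le h\|Z_{j-1}\|.\tag{6}
$$

Let $U$ range over the constant families $(u)_i$ with $\|u\|=1$. Each has norm one, and $\max_U\langle U,Z_j\rangle=\|\mathsf E[\xi_j]\|/\delta$.

We choose the $z_j$ inductively, so that $P_j=z_1\cdots z_j$ lies in the closed first quadrant and

$$
|P_j|\ge\|Z_j\|,\qquad\operatorname{Im}P_j\ge\max_U\langle U,Z_j\rangle.\tag{7}
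$$

This holds for $P_0=1$. If $Z_j=0$, take $z_j=1$.

Otherwise, write $Z_j=xZ_{j-1}+W$, where $W\perp Z_{j-1}$ and $\|W\|=y\|Z_{j-1}\|$. By (6), $z=x+\iota y$ lies in $\mathbb D$. Moreover $\|Z_j\|=|z|\|Z_{j-1}\|$. Write $z=|z|e^{\iota\psi}$ with $\psi\in[0,\pi]$, and $P_{j-1}=\rho e^{\iota\phi}$ with $\phi\in[0,\pi/2]$.

*Case 1: $\phi+\psi\ge\pi/2$.* Take $z_j=|z|e^{\iota(\pi/2-\phi)}$. Reducing the argument at fixed modulus does not increase the distance to $1-h\ge0$, so $z_j\in\mathbb D$. Then $P_j=\iota\rho|z|$ satisfies (7).

*Case 2: $\phi+\psi<\pi/2$.* Take $z_j=z$. For any $U$, the induction hypothesis gives $\langle U,Z_{j-1}\rangle=\rho\sin\phi'$ for some $\phi'\in[-\pi/2,\phi]$. Bessel's inequality gives $\langle U,W\rangle\le y\rho\cos\phi'$. Hence

$$
\langle U,Z_j\rangle\le\rho|z|\sin(\phi'+\psi)\le\rho|z|\sin(\phi+\psi)=\operatorname{Im}P_j,
$$

and (7) holds.

In either case, if the choice gives $\operatorname{Im}P_j<\operatorname{Im}P_{j-1}$, replace $z_j$ by $1$. This decreases neither $|P_j|$ nor $\operatorname{Im}P_j$. It therefore preserves (7), and it ensures $b_j\ge b_{j-1}$. ∎

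**Step 1: Linear dynamics.** Let $d_i=\mathbf w_i-\mathbf w_{\mathcal S}$. Apply Lemma 1 to $F_{i,t}$ at $(\mathbf w_i(t),\mathbf w_{\mathcal S}(t))$ and to $F_{\mathcal N,t}$ at $(\mathbf w_{\mathcal S}(t),\mathbf v(t))$. This gives admissible matrices $A_i(t)$ and $B(t)$ with

$$
\begin{aligned}
d_i(t+1)&=A_i(t)d_i(t)-\mathsf E[A(t)d(t)]-\eta e_i(t),\\
\Delta(t+1)&=B(t)\Delta(t)+\mathsf E[A(t)d(t)]-\eta\zeta(t).
\end{aligned}\tag{8}
$$

**Step 2: Adjoint dynamics.** For $0\le m<n$, write

$$
\tilde A_{i,m}=A_i(n-1-m)^\top=(1-h)I+hQ_{i,m},\qquad
\tilde B_m=B(n-1-m)^\top=(1-h)I+hR_m.
$$

Fix a unit vector $\theta$. Set $\theta_0=\lambda_{i,0}=\theta$, and define

$$
\theta_{m+1}=\tilde B_m\theta_m,\qquad
f_m=\theta_{m+1}-\mathsf E[\tilde A_m\lambda_m],\qquad
\lambda_{i,m+1}=\tilde A_{i,m}\lambda_{i,m}+f_m.
$$

Then $\mathsf E[\lambda_m]=\theta_m$ and $\|\theta_m\|\le1$.

Let $J_m=\langle\theta_m,\Delta(n-m)\rangle+\mathsf E\langle\lambda_m,d(n-m)\rangle$, and substitute (8) with $t=n-1-m$. The two terms containing $\mathsf E[Ad]$ cancel. Since $\mathsf E[d(t)]=0$, we get

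$$
J_m=J_{m+1}-\eta\langle\theta_m,\zeta(t)\rangle-\eta\,\mathsf E\langle\lambda_m,e(t)\rangle.
$$

As $J_0=\langle\theta,\Delta(n)\rangle$ and $J_n=0$, it follows that

$$
\langle\theta,\Delta(n)\rangle\le\eta\sum_t\Big(\|\zeta(t)\|+\big|\mathsf E\langle\lambda_{n-1-t},e(t)\rangle\big|\Big).\tag{9}
$$

**Step 3: Proof of (3).** Let $s_m=(\mathsf E\|\lambda_m-\theta_m\|^2)^{1/2}$ and $c_m=\mathsf E[Q_m\lambda_m]$. We have

$$
\lambda_{i,m+1}-\theta_{m+1}=(1-h)(\lambda_{i,m}-\theta_m)+h(Q_{i,m}\lambda_{i,m}-c_m).
$$

Also $\mathsf E\|Q_m\lambda_m\|^2\le\mathsf E\|\lambda_m\|^2\le s_m^2+1$. Therefore

$$
s_{m+1}\le(1-h)s_m+h\sqrt{s_m^2+1-\|c_m\|^2}.\tag{10}
$$

Since $s_0=0$, induction gives $s_m\le\kappa_m$. Since $\mathsf E[e(t)]=0$, Cauchy–Schwarz gives $|\mathsf E\langle\lambda_m,e(t)\rangle|\le\kappa_m\sigma_{\mathcal S}(t)$. Now (9) proves (3).

**Step 4: Proof of (2).** By (10) and convexity of the square,

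$$
s_{m+1}^2\le s_m^2+h(1-\|c_m\|^2).
$$

Summing gives $\sum_{l<N}\|c_l\|^2\le N$, and hence $\sum_{l<N}\|c_l\|\le N$. Since $f_l=h(R_l\theta_l-c_l)$,

$$
\sum_{l<N}\|f_l\|\le aN\qquad(1\le N\le n).\tag{11}
$$

Fix $t$ and let $m=n-1-t$. Put $\xi_{i,0}=e_i(t)$ and $\xi_{i,j}=A_i(t+j)\xi_{i,j-1}$. Unrolling the recursion for $\lambda_m$ gives

$$
\mathsf E\langle\lambda_m,e(t)\rangle=\langle\theta,\mathsf E[\xi_m]\rangle+\sum_{l=0}^{m-1}\langle f_l,\mathsf E[\xi_{m-1-l}]\rangle.
$$

With $b_j$ from Lemma 2, its absolute value is at most $\delta_{\mathcal S}(t)\big(b_m+\sum_{l<m}\|f_l\|b_{m-1-l}\big)$. Summation by parts, monotonicity of $b_j$, and (11) yield

$$
\sum_{l=0}^{m-1}(\|f_l\|-a)b_{m-1-l}=\sum_{N=1}^{m-1}(b_{m-N}-b_{m-N-1})\sum_{l<N}(\|f_l\|-a)\le0.
$$

Thus $|\mathsf E\langle\lambda_m,e(t)\rangle|\le K_m\delta_{\mathcal S}(t)$, and (9) proves (2).

**Step 5: Proof of (4).** Let $y_i=\mathbf w_i-\mathbf v$. Lemma 1, applied to $F_{i,t}$ at $(\mathbf w_i(t),\mathbf v(t))$, gives admissible $\hat A_i(t)$ with

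$$
y_i(t+1)=\hat A_i(t)y_i(t)-\eta\hat e_i(t)-\eta\hat\zeta(t).
$$

Consequently,

$$
\Delta(n)=-\eta\sum_t\mathsf E\big[\hat A(n-1)\cdots\hat A(t+1)\big(\hat e(t)+\hat\zeta(t)\big)\big].
$$

In the $t$-th summand, the part from $\hat\zeta(t)$ has norm at most $\|\hat\zeta(t)\|$. By Lemma 2, the part from $\hat e(t)$ has norm at most $r_{n-1-t}\hat\delta_{\mathcal S}(t)$. ∎

## Appendix B: Proof of Proposition 1

**Monotone maximizers.** The maxima defining $K_m$ and $r_m$ are attained by sequences with $b_0\le\dots\le b_m$. To see this, take any maximizer, with partial products $P_j$. Apply Lemma 2 to two equally weighted devices following $P_j$ and $-\overline{P_j}$. Their mean is $\iota\operatorname{Im}P_j$, so the lemma returns a monotone sequence with $b_j\ge|\operatorname{Im}P_j|$.

**The coefficients $K_m$ and $r_m$.** Expanding the product gives $|z_1\cdots z_j-(1-h)^j|\le1-(1-h)^j$. Hence $b_j\le1-(1-h)^j$. This is the bound on $r_m$, and summing the geometric series gives the upper bound on $K_m$.

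For the lower bound, note that $1$ and $1-a$ lie in $\mathbb D$. Apply Lemma 2 to two equally weighted devices following $1$ and $-(1-a)^j$. It returns $b_j\ge\frac12(1-(1-a)^j)$, so

$$
2K_m\ge1-(1-a)^m+a\sum_{j=0}^{m-1}\big(1-(1-a)^j\big)=am.
$$

The point $z=1-h+he^{\iota\pi/(2hm)}\in\mathbb D$ equals $1+\iota\pi/(2m)+O(m^{-2})$. Thus $z^m\to\iota$, and $r_m\to1$. Extending a monotone maximizer for $r_l$ by ones gives $K_m\ge a(m-l)r_l$ for $m\ge l$. Letting $m\to\infty$ and then $l\to\infty$ gives $K_m\sim am$.

**The coefficient $\kappa_m$.** We have

$$
\kappa_{m+1}-\kappa_m=\frac h{\sqrt{1+\kappa_m^2}+\kappa_m},\qquad
\kappa_{m+1}^2-\kappa_m^2=h\,\frac{\kappa_{m+1}+\kappa_m}{\sqrt{1+\kappa_m^2}+\kappa_m}.
$$

The first identity gives $\kappa_m\le hm$ and $\kappa_m\to\infty$. Since $\kappa_m\le\kappa_{m+1}\le\sqrt{1+\kappa_m^2}$, the second expression is at most $h$ and tends to $h$. ∎

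## Appendix C: Proof of Theorem 2

We first show that it suffices to construct time-dependent losses in the plane.

**Lemma 3.** *For every instance on $\mathbb R^2$ satisfying Assumption 1, there is a static instance with the same weights, the same $q$, the same $\|\Delta(n)\|$, and the same norms of all vectors in Definition 1 for $t<n$.*

*Proof.* We use the following result [13, Thm. 4]. Finitely many triples $(x_j,g_j,f_j)$ are the points, gradients, and values of a convex $\beta$-smooth function if and only if

$$
f_j-f_l-\langle g_l,x_j-x_l\rangle-\frac{\|g_j-g_l\|^2}{2\beta}\ge0\quad\text{for all }j,l.\tag{12}
$$

We add a coordinate that records time. Let $\tau_t=M(1-a/4)^t$ with $M>0$. These numbers are distinct. Fix $i\in\mathcal S\cup\{\mathcal U\}$. For each $t<n$, let $w$ range over $\mathbf w_{\mathcal S}(t)$, $\mathbf v(t)$, and the local iterates at time $t$. At $(w,\tau_t)$, prescribe the value $F_{i,t}(w)+\beta\tau_t^2/8$ and the gradient $(\nabla F_{i,t}(w),\beta\tau_t/4)$.

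For two points with times $t$ and $t'$, the left side of (12) is a planar term plus $\frac{3\beta}{32}(\tau_t-\tau_{t'})^2$. The planar term does not depend on $M$, and by (5) it is nonnegative when $t=t'$. So for large $M$, (12) holds for all pairs and all $i$. Let $G_i$ be an interpolating function.

To make it Lipschitz, let $L$ exceed all prescribed gradient norms. Restrict the convex conjugate $G_i^*$ to the ball of radius $L$, and conjugate again. The restriction is $1/\beta$-strongly convex, so the result is convex, $\beta$-smooth, and $L$-Lipschitz. The relations $x_j\in\partial G_i^*(g_j)$ survive the restriction, so the prescribed gradients are unchanged.

Start the new instance at $(\mathbf v(0),M)$. By induction, every iterate at time $t$ is the old iterate with $\tau_t$ appended. The third coordinate cancels in the gap and in all gradient differences. ∎

**Realizing prescribed moves.** Identify $\mathbb R^2$ with $\mathbb C$. Call $u$ a *legal move at $d$* if $|u|^2\le-a\langle u,d\rangle$. In particular, $(z-1)d$ is legal at $d$ for every $z\in\mathbb D$.

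Let $\Phi$ be an antiderivative of $\min\{1,\max\{0,x\}\}$. Define $H_{0,c}=0$ and, for $u\ne0$,

$$
H_{u,c}(w)=\frac{|u|^2}{a\eta}\,\Phi\Big(\frac{a\langle u,c-w\rangle}{|u|^2}\Big).
$$

This function is convex and $\beta$-smooth. At every $w$, we have $-\eta\nabla H_{u,c}(w)=\omega u$ for some $\omega\in[0,1]$. Here $\omega=0$ at $w=c$, and $\omega=1$ at $w=c+d$ whenever $u\neq0$ is legal at $d$.

A *schedule* consists of vectors $e_i(t)$ with $\mathsf E[e(t)]=0$ and moves $u_i(t)$ that are legal at $d_i(t)$, where

$$
d_i(0)=0,\qquad d_i(t+1)=d_i(t)+u_i(t)-\mathsf E[u(t)]-\eta e_i(t).\tag{13}
$$

Given a schedule, let $c(t)=\sum_{s<t}\mathsf E[u(s)]$. Start all models at $0$, and use the losses

$$
F_{i,t}(w)=\langle e_i(t),w\rangle+H_{u_i(t),c(t)}(w),\qquad
F_{\mathcal U,t}(w)=\frac{\zeta_t}{1-q}\operatorname{Im}w.\tag{14}
$$

By induction, $\mathbf w_i(t)=c(t)+d_i(t)$ and $\mathbf w_{\mathcal S}(t)=c(t)$. The vectors of Definition 1 are therefore the prescribed $e_i(t)$ and $\zeta(t)=-\iota\zeta_t$.

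The centralized model moves by $q\,\mathsf E[\omega u(t)]-\iota\eta\zeta_t$, for some $\omega_i\in[0,1]$. With $\chi(x)=\min\{x,(1-q)x\}$, this gives

$$
\|\Delta(n)\|\ge\operatorname{Im}\Delta(n)\ge\eta\sum_t\zeta_t+\Gamma,\qquad
\Gamma=\sum_t\sum_i\chi\big(p_i\operatorname{Im}u_i(t)\big).\tag{15}
$$

**Part (a).** Use a device $0$ of weight $1-2n\epsilon$. For each $s\in\{0,\dots,n-1\}$, add two devices $(s,\pm)$ of weight $\epsilon$. Set $e_{(s,\pm)}(s)=\mp\delta_s/(2\epsilon)$, and set all other $e_i(t)$ to zero. Then $\delta_{\mathcal S}(t)=\delta_t$.

For each $s$, take a monotone maximizer $(z_j^s)_j$ for $K_{n-1-s}$ (Appendix B). Let $P_j^s$ be its partial products and $b_j^s=\operatorname{Im}P_j^s$. Use the moves $u_i(t)=(z_i(t)-1)d_i(t)$, with the following multipliers:

- Device $0$ always uses $1-a$.
- Device $(s,+)$ uses $1$ at times $t\le s$, and $z_j^s$ at time $s+j$.
- Device $(s,-)$ uses the conjugates of the multipliers of $(s,+)$.

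In terms of $y_i=p_id_i$, (13) becomes

$$
y_i(t+1)=z_i(t)y_i(t)-p_i\sum_l(z_l(t)-1)y_l(t)-\eta p_ie_i(t).
$$

The products $p_ie_i(t)$ do not depend on $\epsilon$. Hence each $y_i(t)$ is a polynomial in $\epsilon$, and $\Gamma$ extends continuously to $\epsilon=0$. At $\epsilon=0$, the pair $(s,\pm)$ has $y=0$ through time $s$, and for $j\ge0$,

$$
y_{(s,+)}(s+1+j)=\tfrac12\eta\delta_sP_j^s,\qquad
y_{(s,-)}(s+1+j)=-\tfrac12\eta\delta_s\overline{P_j^s}.
$$

Since $\sum_iy_i=0$, we also have $y_0(t)=-\iota\eta\sum_{s<t}\delta_sb^s_{t-1-s}$.

We now evaluate $p_i\operatorname{Im}u_i=\operatorname{Im}((z_i-1)y_i)$ in this limit. For each of $(s,\pm)$ at time $s+j$, it is $\frac12\eta\delta_s(b_j^s-b_{j-1}^s)$. For device $0$ at time $t$, it is $a\eta\sum_{s<t}\delta_sb^s_{t-1-s}$. All these numbers are nonnegative, so

$$
\lim_{\epsilon\to0}\Gamma=(1-q)\eta\sum_s\delta_s\Big(b^s_{n-1-s}+a\sum_{j<n-1-s}b_j^s\Big)=(1-q)\eta\sum_sK_{n-1-s}\delta_s.
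$$

Taking $\epsilon$ small in (15) gives the bound in (a).

**Part (b).** Use two devices $\pm$ of weight $1/2$, with $e_\pm(t)=\mp\delta_t$. At time $t$, with $\kappa=\kappa_{n-1-t}$, let

$$
z(t)=1-h+h\,\frac{\kappa+\iota}{\sqrt{1+\kappa^2}}\in\mathbb D.
$$

Device $+$ uses the multiplier $z(t)$, and device $-$ uses its conjugate. By (13), $d_\pm(t)=\pm x_t$, where $x_0=0$ and $x_{t+1}=x_t\operatorname{Re}z(t)+\eta\delta_t\ge0$. Both moves have imaginary part $x_t\operatorname{Im}z(t)\ge0$.

Since $\operatorname{Im}z(t)+\kappa_{n-1-t}\operatorname{Re}z(t)=\kappa_{n-t}$,

$$
x_t\operatorname{Im}z(t)=\kappa_{n-t}x_t-\kappa_{n-1-t}x_{t+1}+\eta\kappa_{n-1-t}\delta_t.
$$

The sum telescopes, and $x_0=\kappa_0=0$. Thus $\Gamma=(1-q)\eta\sum_t\kappa_{n-1-t}\delta_t$.

**Part (c).** Use the devices and the vectors $e_i(t)$ of part (a). Device $0$ now uses the multiplier $1$, and the pair $(s,\pm)$ follows a maximizer for $r_{n-1-s}$. Replace (13) and the definition of $c(t)$ by

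$$
d_i(0)=0,\qquad d_i(t+1)=z_i(t)d_i(t)-\eta e_i(t)+\iota\eta\zeta_t,\qquad c(t)=-\iota\eta\sum_{s<t}\zeta_s.
$$

Use the losses (14) with $u_i=(z_i-1)d_i$. By induction, $\mathbf v(t)=c(t)$ and $\mathbf w_i(t)=c(t)+d_i(t)$. Hence $\hat\delta_{\mathcal S}(t)=\delta_t$ and $\|\hat\zeta(t)\|=\zeta_t$.

As $\epsilon\to0$, the contribution of device $0$ to $\Delta(n)=\mathsf E[d(n)]$ tends to $\iota\eta\sum_t\zeta_t$. That of the pair $(s,\pm)$ tends to $\iota\eta\,r_{n-1-s}\delta_s$. This gives the bound in (c).

In all three parts, Lemma 3 makes the instance static. ∎

## Appendix D: Proof of Corollary 1

**Upper bound.** Since $K_m\le am$, the heterogeneity term in (2) is at most $\frac12\eta\delta(n-1)an$.

Next, $\mathsf E[e]=0$ implies $p_i\|e_i\|\le\delta_{\mathcal S}-p_i\|e_i\|$. So $\|e_i\|\le\delta/(2p)$ and $\sigma_{\mathcal S}^2\le\delta^2/(2p)$. Proposition 1 and Cauchy–Schwarz give $\sum_{m<n}\kappa_m\le\frac12(n-1)\sqrt{an}$. The heterogeneity term in (3) is therefore at most $\frac12\eta\delta(n-1)\sqrt{an/p}$.

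**Lower bound.** Let device $1$ have weight $p\le1/2$, and put

$$
\alpha=\frac{\eta\delta}{2p(1-p)},\qquad\gamma=\min\Big\{hp,\frac1{4n}\Big\},\qquad\mu=\sqrt{hp\gamma}.
$$

Set $\eta e_1(t)=-(1-p)\alpha$ and $\eta e_i(t)=p\alpha$ for $i\ne1$, so that $\delta_{\mathcal S}(t)=\delta$. Let $\ell_0=0$ and $\ell_{t+1}=(1-2\gamma)\ell_t+\alpha$. Use the moves

$$
u_1(t)=(-\gamma+\iota\mu)\ell_t,\qquad u_i(t)=(\gamma+\iota\mu)\ell_t\quad(i\ne1).
$$

Then (13) gives $d_1(t)=(1-p)\ell_t$ and $d_i(t)=-p\ell_t$ for $i\ne1$. The moves are legal because $\gamma^2+\mu^2\le a\gamma p\le a\gamma(1-p)$.

For $j\le n$, we have $(1-2\gamma)^j\ge1-2\gamma n\ge1/2$. Hence $\ell_t\ge\alpha t/2\ge\eta\delta t/(4p)$, and

$$
\Gamma=(1-q)\mu\sum_t\ell_t\ge(1-q)\frac{\eta\delta n(n-1)}8\min\Big\{\frac a2,\sqrt{\frac a{8np}}\Big\}\ge\frac{1-q}{8\sqrt8}M_n.
$$

Since $8\sqrt8<23$, (15) with $\zeta_t=\bar\zeta$ completes the proof. ∎

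## Appendix E: Proof of Proposition 2

We use the notation of (8) and omit $t$ where possible. Let

$$
g_i=d_i-A_id_i=\eta\big(\nabla F_i(\mathbf w_i)-\nabla F_i(\mathbf w_{\mathcal S})\big),
$$

$$
\varphi_t=\mathsf E\big[\|d\|^2-\|Ad\|^2\big]=\mathsf E\big[2\langle g,d\rangle-\|g\|^2\big].
$$

Since $\|g_i\|^2\le a\langle g_i,d_i\rangle$ and $a\le1$, we have $\mathsf E\|g\|^2\le a\varphi_t$.

Let $\rho_t=(\mathsf E\|d(t)\|^2)^{1/2}$. By (8), $\rho_{t+1}\le\sqrt{\rho_t^2-\varphi_t}+\eta\sigma_{\mathcal S}(t)$. The quantity $(\rho_t^2+\sum_{s<t}\varphi_s)^{1/2}$ therefore increases by at most $\eta\sigma_{\mathcal S}(t)$ at step $t$. Thus

$$
\Big(\sum_t\varphi_t\Big)^{1/2}\le\eta\sum_t\sigma_{\mathcal S}(t).\tag{16}
$$

Put $G_i=\nabla F_i(\mathbf w_i)-\nabla F_i(\mathbf v)$ and $T(w)=w-\eta\nabla F_{\mathcal U}(w)$. Direct substitution gives

$$
\Delta(t+1)=q\big(\Delta-\eta\mathsf E[G]\big)+(1-q)\big(T(\mathbf w_{\mathcal S})-T(\mathbf v)-\mathsf E[g]\big)-\eta\zeta.\tag{17}
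$$

Writing $V=V_{F_i}$, we have the identities

$$
\langle G_i,\Delta\rangle=V(\mathbf w_{\mathcal S},\mathbf v)+V(\mathbf v,\mathbf w_i)-V(\mathbf w_{\mathcal S},\mathbf w_i),
$$

$$
\eta V(\mathbf w_{\mathcal S},\mathbf w_i)=\langle g_i,d_i\rangle-\eta V(\mathbf w_i,\mathbf w_{\mathcal S}).
$$

Together with (5) and $a\le1$, they imply

$$
2\eta\langle G_i,\Delta\rangle\ge\eta^2\|G_i\|^2-2\langle g_i,d_i\rangle+\|g_i\|^2.
$$

By Jensen's inequality, $\|\Delta-\eta\mathsf E[G]\|^2\le\|\Delta\|^2+\varphi_t$. The map $T$ is nonexpansive by Lemma 1, so (17) gives

$$
\|\Delta(t+1)\|\le\sqrt{\|\Delta(t)\|^2+\varphi_t}+(1-q)\sqrt{a\varphi_t}+\eta\|\zeta(t)\|.
$$

By induction,

$$
\|\Delta(n)\|\le\Big(\sum_t\varphi_t\Big)^{1/2}+(1-q)\sum_t\sqrt{a\varphi_t}+\eta\sum_t\|\zeta(t)\|.
$$

Cauchy–Schwarz and (16) complete the proof. ∎
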